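\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\def\R{\mathbb{R}}

\title{On the Berg--Pedersen entropy series for the log-normal Stieltjes class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berg and Pedersen showed in 2026 that the log-normal density does not
maximize the entropy among densities with its moments, by expanding the
entropy of Stieltjes' family $g_r$ in powers of $r$. We give a shorter proof
of their expansion, in which a single reflection covers the whole range
$-1\le r\le 1$.
\end{abstract}

\section{Introduction and main results}
The entropy of a probability density $f$ on $(0,\infty)$ is
$$
H[f]=-\int_0^\infty f(x)\log f(x)\,dx,
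$$
where $0\log 0=0$. Write $\gamma(t)=(2\pi)^{-1/2}\exp(-t^2/2)$ for the normal
density and $g(x)=\gamma(\log x)/x$ for the log-normal density. Stieltjes
\cite{St} observed that the moments of
\begin{equation}\label{eq:SC}
g_r(x)=g(x)[1+r\sin(2\pi\log x)],\quad -1\le r\le 1,
\end{equation}
do not depend on $r$. Indeed, for an integer $k$ the function
$e^{kt}\gamma(t)=e^{k^2/2}\gamma(t-k)$ is even about $t=k$, while
$\sin(2\pi t)$ is odd about that point. In particular each $g_r$ is a
probability density.

Novi Inverardi and Tagliani \cite[Theorem 2]{N:T} asserted that no density on
$(0,\infty)$ with these moments has larger entropy than $g$. Berg and
Pedersen refuted the assertion by means of the following theorem
\cite[Theorem 1.1]{B:P}, and the purpose of this note is to simplify its
proof.

\begin{thm}[Berg and Pedersen]\label{thm:1}
For every $r\in[-1,1]$ the density \eqref{eq:SC} satisfies
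\begin{equation}\label{eq:pow}
H[g_r]=H[g]+\alpha r-\sum_{k=1}^\infty\frac{\beta_k}{2k(2k-1)}r^{2k},
\end{equation}
where
$$
\alpha=\int_\R\gamma(t)\,t\sin(2\pi t)\,dt,\qquad
\beta_k=\int_\R\gamma(t)\sin^{2k}(2\pi t)\,dt.
$$
\end{thm}

The proof in \cite{B:P}, which is the only earlier one known to us, splits
$H[g_r]$ into four integrals. Three of them are evaluated separately, each
with its own parity argument, and two of these produce series which are then
recombined. The series are derived for $|r|<1$, the passage to $r=\pm1$ being
left implicit.

We keep the substitution $t=\log x$ from \cite{B:P}, but use parity only
once, on the whole integrand and before anything is expanded. This replaces
$(1+u)\log(1+u)$ by its even part
$$
\psi(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big],\quad -1\le u\le 1,
$$
whose Taylor coefficients are already those in \eqref{eq:pow}. In fact
$\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(1-u^2)$, so integrating the geometric
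series twice gives
\begin{equation}\label{eq:psi}
\psi(u)=\sum_{k=1}^\infty\frac{u^{2k}}{2k(2k-1)}.
\end{equation}
As $\psi$ is continuous and the coefficients are summable, \eqref{eq:psi}
holds uniformly on $[-1,1]$. For this reason the values $r=\pm1$ need no
separate treatment.

Both ingredients are classical. The number $\log2-\psi(u)$ is the entropy of
a coin with probabilities $(1\pm u)/2$, and \eqref{eq:psi} is the familiar
expansion of this entropy; see \cite[Appendix E]{G:W} for another problem in
which it is integrated term by term. Reflection is the basic device in the
theory of skew-symmetric distributions \cite{A:C}, to which
$\gamma(t)[1+r\sin(2\pi t)]$ belongs. Entropies of skew-normal and
log-skew-normal laws are related to those of the unperturbed laws in
\cite{A:C:G} and \cite{M:S:L}.

The coin also explains \eqref{eq:pow}. If $X$ has density $g_r$, the law of
$|\log X|$ does not depend on $r$. Given $|\log X|=t$, the sign of $\log X$
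is a coin with $u=r\sin(2\pi t)$. The series in \eqref{eq:pow} is the mean
entropy lost by biasing this coin, and $\alpha r$ is the mean of $\log X$,
which enters through the Jacobian of $x=e^t$.

The next statement contains \cite[Corollary 1.2]{B:P}, namely
$0<r_0<\alpha/\beta_1$ and $H[g_{r_0}]>H[g]$. The sharper bounds come from
comparing \eqref{eq:pow} with \eqref{eq:psi}.

\begin{cor}\label{thm:2}
Let $\rho=\alpha/\beta_1$. On $[-1,1]$ the function $r\mapsto H[g_r]$ has
exactly one maximum point $r_0$, and
\begin{gather}
0<\tanh\rho<r_0<\rho,\label{eq:r0}\\
0<\beta_1\log\cosh\rho<H[g_{r_0}]-H[g]<\beta_1\rho^2/2.\label{eq:gain}
\end{gather}
\end{cor}

The corollary, though not the theorem, uses two of the values found in
\cite[Lemma 1.3]{B:P}. Their short derivation is included below.

\begin{lemma}\label{thm:3}
The first two constants are $\alpha=2\pi\exp(-2\pi^2)$ and
$\beta_1=(1-\exp(-8\pi^2))/2$. In particular $0<\rho<1$.
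\end{lemma}

Since $\rho-\tanh\rho<\rho^3/3$ and $\rho^2/2-\log\cosh\rho<\rho^4/12$, the
upper bounds
$$
\rho\approx3.36\cdot10^{-8},\qquad \beta_1\rho^2/2\approx2.83\cdot10^{-16}
$$
exceed $r_0$ and $H[g_{r_0}]-H[g]$ by less than $1.3\cdot10^{-23}$ and
$6\cdot10^{-32}$, respectively. This confirms the values of these two
quantities computed in \cite{B:P} from truncated series.

\section{Proofs}
We first deduce the corollary from the theorem and the lemma, whose proofs
are independent of it and of each other.

\medskip
{\bf Proof of Corollary~\ref{thm:2}:}
Put $F(r)=H[g_r]-H[g]$. Clearly $0<\beta_k<\beta_1$ for $k\ge2$. Hence
\eqref{eq:pow} shows that $F$ is continuous and strictly concave on $[-1,1]$,
so it has a unique maximum point $r_0$. Termwise comparison with
$\psi'=\artanh$ gives
\begin{equation}\label{eq:der}
\beta_1(\rho-\artanh r)<F'(r)<\beta_1(\rho-r),\quad 0<r<1.
\end{equation}
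As $0<\rho<1$, we get $F'(\tanh\rho)>0>F'(\rho)$, which proves \eqref{eq:r0}.
Integrating the left inequality in \eqref{eq:der} over $(0,\tanh\rho)$ and
the right one over $(0,r_0)$, we obtain
$$
\beta_1\log\cosh\rho<F(\tanh\rho)<F(r_0)<\beta_1\rho^2/2.\qquad\square
$$

\medskip
{\bf Proof of Theorem~\ref{thm:1}:}
Fix $r\in[-1,1]$ and write $u=r\sin(2\pi t)$, so that
$g_r(e^t)=e^{-t}\gamma(t)(1+u)$. With $x=e^t$ the entropy becomes
$$
H[g_r]=\int_\R\gamma(t)(1+u)\big[-\log\gamma(t)+t-\log(1+u)\big]\,dt,
$$
which converges absolutely because $(1+u)\log(1+u)$ is bounded. The
reflection $t\mapsto-t$ preserves $\gamma(t)$ and changes the signs of $t$
and $u$. Replacing the integrand by its even part therefore gives
$$
H[g_r]=\int_\R\gamma(t)\big[-\log\gamma(t)+tu-\psi(u)\big]\,dt.
$$
These are the three terms of \eqref{eq:pow}. The first is $H[g]$, as the case
$r=0$ shows, the second is $\alpha r$ by definition, and the third results
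from integrating the uniformly convergent series \eqref{eq:psi} term by term.
$\square$

\medskip
{\bf Proof of Lemma~\ref{thm:3}:}
As in \cite{B:P}, we use the characteristic function of the normal law,
$\int_\R\gamma(t)\cos(bt)\,dt=\exp(-b^2/2)$ for real $b$. Integration by
parts with $t\gamma(t)=-\gamma'(t)$, and the double angle formula, give
\begin{align*}
\alpha&=2\pi\int_\R\gamma(t)\cos(2\pi t)\,dt=2\pi\exp(-2\pi^2),\\
\beta_1&=\frac12\int_\R\gamma(t)[1-\cos(4\pi t)]\,dt
=\frac{1-\exp(-8\pi^2)}{2}.
\end{align*}
Thus $0<\alpha<1/4<\beta_1$. $\square$

\begin{thebibliography}{9}

\bibitem{A:C:G} R. B. Arellano-Valle, J. E. Contreras-Reyes, M. G. Genton,
Shannon entropy and mutual information for multivariate skew-elliptical
distributions, Scand. J. Stat. {\bf 40} (2013), 42--62.

\bibitem{A:C} A. Azzalini, A. Capitanio, Distributions generated by
perturbation of symmetry with emphasis on a multivariate skew $t$
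distribution, J. Roy. Statist. Soc. Ser. B {\bf 65} (2003), 367--389.

\bibitem{B:P} C. Berg, H. L. Pedersen, On the entropy of the log-normal
distribution, arXiv:2607.14674 (2026).

\bibitem{G:W} A. Gorle, T. Weissman, Information, estimation, and prediction
for discrete memoryless channels via Poissonization, arXiv:2610.27737 (2026).

\bibitem{M:S:L} M. Muniz, R. Silva, R. Loschi, Shannon entropy and
Kullback--Leibler divergence in multivariate log fundamental skew-normal and
related distributions, arXiv:1408.4755 (2014).

\bibitem{N:T} P. L. Novi Inverardi, A. Tagliani, The lognormal distribution
is characterized by its integer moments, Mathematics {\bf 12} (2024), 3830.

\bibitem{St} T. J. Stieltjes, Recherches sur les fractions continues,
Ann. Fac. Sci. Toulouse {\bf 8} (1894), 1--122, and {\bf 9} (1895), 1--47.

\end{thebibliography}

\end{document}
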